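# Sharp Bounds on the Number of Noise Sources in Linear-Quadratic Control of Mean-Field BSDEs with Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many noise sources are needed to approximate the value of a linear-quadratic control problem for an $n$-dimensional mean-field backward stochastic differential equation with jumps. The coefficients are bounded and deterministic, the weights are nonnegative, the control weight is uniformly positive, and the jump coefficients do not depend on time. First, the jump measure can be replaced by one with $O(\log^{2n-1}(1/\varepsilon))$ atoms. This changes the value by at most $\varepsilon\,\mathbb E|\xi|^2$ for every terminal state $\xi$ determined by the Brownian motion and the jump times. Second, we exhibit one problem for which this order is necessary, whether the substitute noises are Poisson or Brownian and however their constant coefficients are chosen. Third, we find the sharp exponent when the jump weights lie in a prescribed affine space through a positive definite matrix. For graph Laplacian weights it is the rank of the graph in the planar rigidity matroid. The constants depend on the dimension, the horizon, the coefficient bounds and the affine space.

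## 1 Introduction

Linear-quadratic (LQ) control of backward stochastic differential equations (BSDEs) was solved in the Brownian case by Lim and Zhou [10]. In 2013, Yong [18] solved the forward mean-field LQ problem with two Riccati equations. In 2016, Li, Sun and Xiong [9] treated mean-field BSDEs, and Tang and Meng added Poisson jumps to both the forward problem [15] and the backward problem [16]. Later work allows indefinite weights in Brownian backward problems [14, 17] and random coefficients in forward problems with jumps [19, 3]. These papers concern solvability and the form of the optimal control.

In the forward problem of [15], the jump measure $\nu$ enters the Riccati equations through finitely many second moments. For time-independent jump coefficients, finitely many noises therefore give exactly the same equations. The backward Riccati equation of [16] contains instead the term

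$$\int_E D(e)\,(I+PN_2(e))^{-1}P\,D(e)^\top\,\nu(de), \tag{1.1}$$

where the weight $N_2(e)$ of a jump with mark $e$ stands inside an inverse. We ask how far this solution can be simplified, and in particular whether it reduces to a Brownian problem of the type in [9] with more Brownian motions.

In general it does not, and we find the exact order of the number of noises needed. Suppose that the jump weights lie in $N_*+\mathcal L$, where $N_*$ is positive definite and $\mathcal L$ is a nonzero space of symmetric matrices. Put

$$r=\max_{x,y\in\mathbb R^n}\dim\{(Lx,Ly):L\in\mathcal L\}. \tag{1.2}$$

Under the assumptions of Section 2, of order $\log^r(1/\varepsilon)$ noises with time-independent coefficients suffice to reproduce the value on Brownian terminal states to accuracy $\varepsilon$. This many can be necessary. For unrestricted weights $r=2n-1$. Ordinary polynomial cubature in the entries of $N_2$ gives the exponent $n(n+1)/2$, which is larger once $n\ge3$.

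For $n=1$, (1.1) is a Markov function up to a change of variable, and geometric rates for its rational approximation are classical [13, Chapter 6]. Moment matching and Gaussian quadrature for Lévy measures are used in [6, 5]. Our upper bound uses the Richter–Tchakaloff theorem [2], and our lower bound follows the entropy method of Kolmogorov and Vitushkin [7]. What is new is the exponent (1.2), the stability estimate that proves its sharpness, and its realization by a single control problem.

Section 2 formulates the question and recalls the solution from [16]. Section 3 constructs the reduced models. Section 4 gives the example and proves the lower bound. It also shows that describing the jump model to accuracy $\varepsilon$, in any format, takes of order $\log^{r+1}(1/\varepsilon)$ bits in the worst case.

## 2 Notations and Formulation of Problem

### 2.1 Notations

Fix $T>0$. Let $W$ be a real Brownian motion. Let $\mu$ be an independent Poisson random measure on a Polish mark space $E$, with finite characteristic measure $\nu$ and compensated measure $\tilde\mu$. They generate the completed filtration $(\mathscr F_s)_{0\le s\le T}$, and $W$ alone generates $(\mathscr F^W_s)$.

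- $\mathbb S^n$, $\mathbb S^n_+$: the real symmetric and the nonnegative definite matrices.
- $|\cdot|$: the Euclidean norm of a vector or the operator norm of a matrix.
- $X^\circ=X-\mathbb EX$ for a random vector $X$.
- $\hat A=A+\bar A$, and likewise for every pair of coefficients.
- $[Q;X]=\langle QX,X\rangle+\langle\bar Q\,\mathbb EX,\mathbb EX\rangle$, and likewise for every pair of weights.
- $S(P,N)=(I+PN)^{-1}P$ for $P,N\in\mathbb S^n_+$.

### 2.2 Formulation of Problem

Let $t\in[0,T)$ and $\xi\in L^2(\mathscr F_T;\mathbb R^n)$. For a predictable square-integrable control $u$, the state solves

$$\begin{aligned}
dY={}&\Big\{AY+\bar A\mathbb EY+Bu+\bar B\mathbb Eu+CZ+\bar C\mathbb EZ+\int_E(DR+\bar D\mathbb ER)\,\nu(de)\Big\}ds\\
&+Z\,dW+\int_ER\,\tilde\mu(de,ds),\qquad Y(T)=\xi.
\end{aligned}\tag{2.1}$$

The cost and the value are

$$J(t,\xi;u)=\mathbb E\Big\{[G;Y(t)]+\int_t^T\Big([Q;Y]+[N_1;Z]+\int_E[N_2;R]\,\nu(de)+[N_3;u]\Big)ds\Big\},$$

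$$V(t,\xi)=\inf_uJ(t,\xi;u).$$

We call $\mathcal M=(E,\nu,D,\bar D,N_2,\bar N_2)$ the *jump model*. The remaining coefficients form the *plant* $\mathcal D$. All plants and jump models satisfy the following assumptions.

**Assumption 2.1.** The plant is deterministic, bounded and measurable in time. The matrices $Q,\hat Q,N_1,\hat N_1,G,\hat G$ are nonnegative definite, and $N_3,\hat N_3$ are uniformly positive definite.

**Assumption 2.2.** The coefficients $D,\bar D,N_2,\bar N_2$ are bounded measurable functions of the mark alone, and $N_2,\hat N_2\in\mathbb S^n_+$.

Equation (2.1) is then well posed and obeys the usual $L^2$ estimates [16, Section 2].

Fix a positive definite $N_*$, a nonzero subspace $\mathcal L\subset\mathbb S^n$, and $\kappa\ge2\max(1,|N_*|)$. A plant has *size at most $\kappa$* if all its coefficients, together with $N_3^{-1}$ and $\hat N_3^{-1}$, have norm at most $\kappa$. Let $\mathfrak M$ be the class of jump models for which $\nu(E)$ and the norms of the coefficients are at most $\kappa$, and

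$$N_2(e),\ \hat N_2(e)\in N_*+\mathcal L\qquad(e\in E).$$

The last condition is void when $\mathcal L=\mathbb S^n$. The letters $K,c$ denote positive constants that depend only on $n,T,\kappa,N_*,\mathcal L$ and may change from line to line.

A jump model *has $m$ marks* if its measure is carried by at most $m$ points. Primes denote the objects attached to a second jump model $\mathcal M'$. For a common plant $\mathcal D$, set

$$\rho_{\mathcal D}(\mathcal M,\mathcal M')=\sup\big\{|V(t,\xi)-V'(t,\xi)|:\ t\in[0,T),\ \xi\in L^2(\mathscr F_T^W;\mathbb R^n),\ \mathbb E|\xi|^2\le1\big\}.$$

Let $\rho$ be the supremum of $\rho_{\mathcal D}$ over all plants of size at most $\kappa$.

**Problem 2.1.** Find the order of $m(\varepsilon)$, the least $m$ such that each $\mathcal M\in\mathfrak M$ satisfies $\rho(\mathcal M,\mathcal M')\le\varepsilon$ for some jump model $\mathcal M'$ with $m$ marks. The model $\mathcal M'$ need not belong to $\mathfrak M$.

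We first record some properties of $S$, which is a parallel sum in the sense of [1].

**Lemma 2.2.** For $P,P',N\in\mathbb S^n_+$ the following hold.

(a) $0\le S(P,N)\le P$, $\ (I+PN)^{-1}=I-S(P,N)N$, and $S(N,P)=N-NS(P,N)N$.

(b) $S$ is Lipschitz on bounded subsets of $\mathbb S^n_+\times\mathbb S^n_+$.

(c) If $\gamma\ge1$ and $P\le\gamma P'$, then $S(P,N)\le\gamma S(P',N)$.

*Proof.* The inequalities in (a) follow from

$$S(P,N)=P^{1/2}(I+P^{1/2}NP^{1/2})^{-1}P^{1/2}, \tag{2.2}$$

and the identities follow by multiplication. They give $|(I+PN)^{-1}|\le1+|P||N|$, which implies (b). For $P>0$ we have $S(P,N)=(P^{-1}+N)^{-1}$ and $P^{-1}+N\ge\gamma^{-1}(P'^{-1}+N)$. This proves (c) for $P>0$, and continuity gives the general case. ∎

Define

$$\Psi(P)=\int_EDS(P,N_2)D^\top d\nu,\qquad\hat\Psi(P)=\int_E\hat DS(P,\hat N_2)\hat D^\top d\nu .$$

The Riccati equations of [16], with $P(T)=\Pi(T)=0$, are

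$$\begin{aligned}
-\dot P&=-AP-PA^\top-PQP+BN_3^{-1}B^\top+CS(P,N_1)C^\top+\Psi(P),\\
-\dot\Pi&=-\hat A\Pi-\Pi\hat A^\top-\Pi\hat Q\Pi+\hat B\hat N_3^{-1}\hat B^\top+\hat CS(P,\hat N_1)\hat C^\top+\hat\Psi(P).
\end{aligned}\tag{2.3}$$

To shorten the next formulas, regard $W$ as an extra mark $o$. Put $E_0=E\sqcup\{o\}$ and $\nu_0=\nu+\delta_o$. Let $M(de,ds)$ equal $\tilde\mu$ on $E$ and $dW$ at $o$. Put $(N,\hat N)=(N_2,\hat N_2)$ on $E$, and $(D,\hat D,N,\hat N,R)=(C,\hat C,N_1,\hat N_1,Z)$ at $o$. Consider the linear equations

$$\begin{aligned}
d\varphi={}&\Big\{(A+PQ)\varphi^\circ+(\hat A+\Pi\hat Q)\mathbb E\varphi\\
&\quad+\int_{E_0}\big[D(I+PN)^{-1}\Phi^\circ+\hat D(I+P\hat N)^{-1}\mathbb E\Phi\big]d\nu_0\Big\}ds+\int_{E_0}\Phi\,M(de,ds),\\
\varphi(T)={}&\xi,
\end{aligned}\tag{2.4}$$

$$\begin{aligned}
dk={}&-\big\{(A^\top+QP)k^\circ+Q\varphi^\circ+(\hat A^\top+\hat Q\Pi)\mathbb Ek+\hat Q\mathbb E\varphi\big\}ds\\
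&-\int_{E_0}\big\{(I+NP)^{-1}(D^\top k^\circ+N\Phi^\circ)+(I+\hat NP)^{-1}(\hat D^\top\mathbb Ek+\hat N\mathbb E\Phi)\big\}M(de,ds),\\
k(t)={}&-S(G,P(t))\varphi^\circ(t)-S(\hat G,\Pi(t))\mathbb E\varphi(t).
\end{aligned}\tag{2.5}$$

Left limits are understood in stochastic integrands and controls. The next lemma is the decoupling result of [16], together with the value formula (compare [9]). We include a direct verification.

**Lemma 2.3.** Under Assumptions 2.1 and 2.2, (2.3) has a unique nonnegative solution. The optimal control is

$$u=-N_3^{-1}B^\top k^\circ-\hat N_3^{-1}\hat B^\top\mathbb Ek, \tag{2.6}$$

and $J(t,\xi;u+v)=V(t,\xi)+J(t,0;v)$ for every control $v$. Moreover,

$$\begin{aligned}
V(t,\xi)={}&\mathbb E\langle S(G,P(t))\varphi^\circ(t),\varphi^\circ(t)\rangle+\langle S(\hat G,\Pi(t))\mathbb E\varphi(t),\mathbb E\varphi(t)\rangle\\
&+\mathbb E\int_t^T\Big\{[Q;\varphi]+\int_{E_0}\big(\langle S(N,P)\Phi^\circ,\Phi^\circ\rangle+\langle S(\hat N,P)\mathbb E\Phi,\mathbb E\Phi\rangle\big)d\nu_0\Big\}ds.
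\end{aligned}\tag{2.7}$$

If $\mathcal M\in\mathfrak M$ and the plant has size at most $\kappa$, then $P,\Pi\le\Lambda I$ for a constant $\Lambda=\Lambda(n,T,\kappa)$.

*Proof.* Replace $P$ by its positive part inside $S$. The right side of the first equation in (2.3) is then locally Lipschitz. It equals $-(A+\frac12PQ)P-P(A+\frac12PQ)^\top$ plus a nonnegative matrix, so the local solution is nonnegative by variation of constants. By Lemma 2.2(a), $-\operatorname{tr}\dot P$ is at most a constant times $1+\operatorname{tr}P$. This gives global existence and the bound. The same argument applies to $\Pi$. Uniqueness follows from Lemma 2.2(b).

Set $Y=Pk^\circ+\Pi\mathbb Ek+\varphi$ and

$$R=(I+PN)^{-1}(\Phi^\circ-PD^\top k^\circ)+(I+P\hat N)^{-1}(\mathbb E\Phi-P\hat D^\top\mathbb Ek).$$

Then (2.5) becomes the adjoint equation

$$\begin{aligned}
dk={}&-\{A^\top k^\circ+\hat A^\top\mathbb Ek+QY^\circ+\hat Q\mathbb EY\}ds\\
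&-\int_{E_0}\{D^\top k^\circ+\hat D^\top\mathbb Ek+NR^\circ+\hat N\mathbb ER\}M(de,ds),
\end{aligned}$$

with $k(t)=-GY^\circ(t)-\hat G\mathbb EY(t)$. Hence the martingale integrand of $Y$ is $R$. By (2.3), the drift of $Y^\circ$ is

$$(\dot P-PA^\top-PQP)k^\circ+A\varphi^\circ+\int_{E_0}D(I+PN)^{-1}\Phi^\circ d\nu_0=AY^\circ+Bu^\circ+\int_{E_0}DR^\circ d\nu_0 .$$

The equation for $\Pi$ gives the corresponding identity for $\mathbb EY$. Thus $(Y,R)$ is the state for $u$.

Let $y$ be the state for the control $v$ and the terminal value $0$. Itô's formula for $\langle y,k\rangle$, together with (2.6), shows that the term of $J(t,\xi;u+v)$ linear in $v$ vanishes. This proves optimality and the stated identity. Itô's formula for $\langle Y,k\rangle$ gives $V(t,\xi)=-\mathbb E\langle\xi,k(T)\rangle$. Finally, apply Itô's formula to $\langle\varphi,k\rangle$. The terms containing $k$ cancel in the expected drift, and (2.7) remains. ∎

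**Remark 2.1.** In a model with $m$ marks, one may replace the compensated Poisson processes by independent Brownian motions with the same variance rates. The proof above is unchanged. If $\xi$ is $\mathscr F_T^W$-measurable, (2.4) can be solved in the filtration of $W$, so $\Phi=0$ on $E$. The value then depends on the jump model only through $(P,\Pi)$, and it is the same in both versions. Problem 2.1 therefore also counts the additional Brownian motions needed to replace the jumps.

## 3 Existence of Reduced Jump Models

We approximate $S(P,N)$ by polynomials in $N$. The first lemma bounds the dimension of the space that these polynomials span as $P$ varies.

**Lemma 3.1.** Let $\mathcal U_J$ be the space of functions on $N_*+\mathcal L$ spanned by the entries of $N\mapsto(PN)^jP$, with $P\in\mathbb S^n_+$ and $0\le j\le J$. Then $\dim\mathcal U_J\le K(J+1)^r$.

*Proof.* Let $\mathcal H_J$ be the span of the functions

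$$N\mapsto(x^\top Nx+y^\top Ny)^j,\qquad x,y\in\mathbb R^n,\quad 0\le j\le J.$$

Let $g,g'$ be independent centred Gaussian vectors with covariance $P$. For small real $z$,

$$\sum_{j\ge0}(-z)^j(PN)^jP=\frac{\operatorname{adj}(I+zPN)\,P}{\det(I+zPN)},\qquad
\frac1{\det(I+zPN)}=\mathbb E\,e^{-\frac z2(g^\top Ng+g'^\top Ng')}.$$

The second identity is the Laplace transform of a Wishart law with two degrees of freedom. It shows that, for $j\le J$, the coefficient of $z^j$ in $1/\det(I+zPN)$ belongs to the finite-dimensional space $\mathcal H_J$. The coefficients of the adjugate are polynomials in $N$ of degree at most $n-1$. Hence $\mathcal U_J$ lies in the span of the products of $\mathcal H_J$ with these polynomials, and $\dim\mathcal U_J\le K\dim\mathcal H_J$.

Take a basis $L_1,\dots,L_q$ of $\mathcal L$, write $N=N_*+\sum_iv_iL_i$, and put

$$\lambda_i(x,y)=x^\top L_ix+y^\top L_iy. \tag{3.1}$$

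By the binomial theorem, $\mathcal H_J$ is spanned by the following functions of $v$:

$$(v\cdot\lambda(x,y))^j=\sum_{|\alpha|=j}\frac{j!}{\alpha!}\,v^\alpha\lambda(x,y)^\alpha,\qquad j\le J.$$

Row rank equals column rank, so for fixed $j$ they span a space of the same dimension as $\operatorname{span}\{\lambda^\alpha:|\alpha|=j\}$. This dimension is the Hilbert function of the graded domain $\mathbb R[\lambda_1,\dots,\lambda_q]$, with each $\lambda_i$ given degree one.

The transcendence degree of this domain is the maximal rank of the Jacobian of $\lambda$. The rows of that Jacobian are $2(L_ix,L_iy)$, so the rank is $r$. The Hilbert function of such a domain is eventually a polynomial of degree $r-1$ [4, Chapters 12–13]. Summing over $j\le J$ proves the lemma. ∎

We use the Richter–Tchakaloff theorem in the following form [2]. Let $\nu$ be a finite positive measure, and take a $q$-dimensional space of integrable functions that contains the constants. Then some positive measure with at most $q$ atoms has the same integrals as $\nu$ on this space.

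**Lemma 3.2.** Let $\mathcal M\in\mathfrak M$ and $0<\eta\le\frac12$. There is a positive measure $\nu'$ on $E$, with $\nu'(E)=\nu(E)$ and at most $K\log^r(1/\eta)$ atoms, such that

$$\Big|\int_Ef(P,e)\,(\nu-\nu')(de)\Big|\le\eta\,\nu(E)\qquad(0\le P\le\Lambda I).$$

Here $f$ is any of $DS(P,N_2)D^\top$, $D(I+PN_2)^{-1}$ and $S(N_2,P)$, or any of the same three functions formed with $\hat D,\hat N_2$.

*Proof.* Put $b=2\kappa\Lambda$ and

$$w_J(x)=\sum_{j=0}^J\frac{(b-x)^j}{(1+b)^{j+1}}.$$

Then $|(1+x)^{-1}-w_J(x)|\le(b/(1+b))^{J+1}$ on $[0,b]$. By (2.2),

$$|S(P,N)-w_J(PN)P|\le\Lambda\Big(\frac b{1+b}\Big)^{J+1}\qquad\text{for }N=N_2(e),\ \hat N_2(e).$$

The entries of $w_J(PN)P$ belong to $\mathcal U_J$.

By Lemma 2.2(a), each entry of $f$ is an affine combination of entries of $S(P,N_2)$ or $S(P,\hat N_2)$. The coefficients are functions $g_i(e)$, independent of $P$ and bounded by $K$, and their number depends only on $n$. Apply the Richter–Tchakaloff theorem to the span of

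$$1,\quad g_i,\quad g_i\,h(N_2),\quad g_i\,h(\hat N_2)\qquad(h\in\mathcal U_J).$$

By Lemma 3.1, the resulting measure has at most $K(J+1)^r$ atoms. Its error on $f$ is at most $K\nu(E)(b/(1+b))^{J+1}$. Take $J$ to be a sufficiently large multiple of $\log(1/\eta)$. ∎

**Theorem 3.3.** Let $\mathcal M\in\mathfrak M$ and $0<\varepsilon\le\frac12$. One can replace $\nu$ by a measure $\nu'$ of the same mass, with at most $K\log^r(1/\varepsilon)$ atoms, so that the following hold for every plant of size at most $\kappa$ and every $t\in[0,T)$.

(i) $|P-P'|+|\Pi-\Pi'|\le\varepsilon$ on $[0,T]$.

(ii) If $\xi$ is a square-integrable functional of $W$ and the jump times, taken to be the same functional in both models, then $|V(t,\xi)-V'(t,\xi)|\le\varepsilon\,\mathbb E|\xi|^2$.

(iii) Let $\xi\in L^2(\mathscr F_T;\mathbb R^n)$ be arbitrary. Define $u^\varepsilon$ by (2.4)–(2.6), with the original noise and measure $\nu$ but with $(P',\Pi')$ in place of $(P,\Pi)$. Then $J(t,\xi;u^\varepsilon)\le V(t,\xi)+\varepsilon^2\,\mathbb E|\xi|^2$.

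In particular, $m(\varepsilon)\le K\log^r(1/\varepsilon)$.

*Proof.* Take $\nu'$ from Lemma 3.2. The new model lies in $\mathfrak M$, so all four Riccati solutions are bounded by $\Lambda$. Lemma 2.2(b) and Gronwall's inequality give $|P-P'|+|\Pi-\Pi'|\le K\eta$.

For (ii), note that the pair formed by $W$ and the counting process of the jumps has the same law in both models. Solve (2.4) in the filtration of this pair. By uniqueness this is the solution in the full filtration, so $\Phi(s,e)$ does not depend on $e\in E$.

The integrals over $E$ in (2.4) and (2.7) then involve only the matrices

$$\int_ED(I+PN_2)^{-1}d\nu,\qquad\int_ES(N_2,P)\,d\nu$$

and their versions with hats. These have norm at most $K\nu(E)$, and they change by at most $K\eta\,\nu(E)$ between the models. Every other coefficient changes by at most $K\eta$. The $L^2$ estimate for linear BSDEs shows that $(\varphi,\Phi)$ changes by at most $K\eta\|\xi\|_{L^2}$ in the usual solution norm. Formula (2.7) gives $|V-V'|\le K\eta\,\mathbb E|\xi|^2$.

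For (iii), the coefficients of (2.4) and (2.5) change by at most $K\eta$, uniformly in $(s,e)$. The backward and forward $L^2$ estimates give $\|u^\varepsilon-u\|_{L^2}\le K\eta\|\xi\|_{L^2}$. By Lemma 2.3, the excess cost is $J(t,0;u^\varepsilon-u)\le K\eta^2\,\mathbb E|\xi|^2$. Taking $\eta=c\varepsilon$ proves all three assertions. ∎

**Remark 3.1.** The exponent is easy to compute in the main cases.

| $\mathcal L$ | $r$ |
|---|---|
| multiples of $I$ | $1$ |
| diagonal matrices | $n$ |
| $\mathbb S^n$ | $2n-1$ |
| weighted Laplacians of a graph on $n$ vertices | rank of its generic planar rigidity matrix |

For $\mathbb S^n$ with $n\ge2$ and independent $x,y$, the pairs $(Lx,Ly)$ are exactly the pairs $(a,b)$ with $a\cdot y=b\cdot x$. For $n=1$ the value is immediate.

In the last row, $\mathcal L$ is spanned by the matrices $L_{ij}$ of the forms $(R_i-R_j)^2$, one for each edge. The vector $(L_{ij}x,L_{ij}y)$ is the row of the rigidity matrix for that edge when vertex $i$ is placed at $(x_i,y_i)$. By Laman's theorem [8], $r$ is the largest number of edges in a subgraph in which any $j\ge2$ vertices span at most $2j-3$ edges.

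## 4 An Example, Recovery of Moments, and Lower Bounds

### 4.1 Construction of the Example

Choose $L_1,\dots,L_r\in\mathcal L$ and $x_0,y_0\in\mathbb R^n$ such that the vectors $(L_ix_0,L_iy_0)$ are linearly independent. After scaling, $|x_0|,|y_0|<1$, and $\sum_i|L_i|$ is at most the least eigenvalue of $N_*$. For a probability measure $\nu$ on $E=[-1,1]^r$, define $\mathcal M_\nu\in\mathfrak M$ by

$$D=I,\qquad\bar D=\bar N_2=0,\qquad N_2(e)=N_*+\sum_{i=1}^re_iL_i. \tag{4.1}$$

For a finite signed measure $\sigma$ on $E$, write $\Psi_\sigma(P)=\int_ES(P,N_2(e))\,\sigma(de)$.

A single control problem evaluates $\Psi_\nu$ only along one curve. We therefore need an increasing curve on which no polynomial can be too small.

We use Bernstein's lemma [12, Theorem 5.5.7]. If $\mathcal C\subset\mathbb C$ is compact with positive logarithmic capacity, then on each fixed disc every polynomial $f$ of degree at most $J$ satisfies $|f|\le\gamma^J\sup_{\mathcal C}|f|$. Here $\gamma$ depends only on $\mathcal C$ and the disc. Intervals and self-similar Cantor sets have positive capacity [12, Section 5.3].

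**Lemma 4.1.** There are $K_0\ge1$ and a Lipschitz curve $\Gamma:[0,2]\to\mathbb S^n$, with $\Gamma(0)=0$ and $\frac12I\le\dot\Gamma\le\frac32I$ a.e., such that

$$\sup_{|P|\le1}|f(P)|\le K_0^J\sup_{1\le\tau\le3/2}|f(\Gamma(\tau))|$$

for every polynomial $f$ of degree at most $J$. The supremum on the left is over complex symmetric matrices.

*Proof.* Put $d=n(n+1)/2$ and $b=2^{d+1}$. Define

$$\mathcal C=\Big\{\sum_{j\ge1}a_jb^{-j}:a_j\in\{0,1\}\Big\},\qquad\ell(x)=\sum_{i=1}^d2^{i-1}x_i .$$

For $x\in\mathcal C^d$, the $j$th base-$b$ digit of $\ell(x)$ lies in $\{0,\dots,2^d-1\}$ and determines the $j$th digits of all the $x_i$. In particular $0\le\ell(x)<\frac12$.

If $x,x'\in\mathcal C^d$ first differ at digit $j$, then $|x-x'|_\infty\le2b^{-j}$ and $|\ell(x)-\ell(x')|\ge\frac12b^{-j}$. Hence

$$|x-x'|_\infty\le4|\ell(x)-\ell(x')|.$$

Choose a basis $I,\Theta_2,\dots,\Theta_d$ of $\mathbb S^n$ with $\sum_{i\ge2}|\Theta_i|\le\frac18$. The formula

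$$g(1+\ell(x))=\sum_{i\ge2}x_i\Theta_i\qquad(x\in\mathcal C^d)$$

defines a $\frac12$-Lipschitz function on a compact subset of $[1,\frac32]$, with $g(1)=0$. Extend it linearly across the gaps and constantly on both sides. Then $\Gamma(\tau)=\tau I+g(\tau)$ has the required initial value and derivative bounds.

The set $\Gamma([1,\frac32])$ contains the image of $\mathcal C^d$ under the affine isomorphism

$$x\mapsto(1+\ell(x))I+\sum_{i\ge2}x_i\Theta_i.$$

In these coordinates the complex unit ball lies in a fixed polydisc. Apply Bernstein's lemma in each of the $d$ variables. ∎

Fix $\theta>0$ with $6\kappa K_0\theta\le1$ and $2\theta<T$. Put

$$P_*(s)=\theta\,\Gamma\Big(\frac{T-s}\theta\Big)\quad(T-2\theta\le s\le T),\qquad\mathcal P=\{\theta\Gamma(\tau):1\le\tau\le\tfrac32\}.$$

Then $0\le P_*\le3\theta I\le\frac14I$, and $P\ge\frac\theta2I$ for $P\in\mathcal P$. For a matrix function $F$, write $\|F\|=\sup_{P\in\mathcal P}|F(P)|$.

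The plant $\mathcal D_\nu$ has an $n$-dimensional control, $N_3=G=I$, and

$$B(s)=\big[-\dot P_*(s)-\Psi_\nu(P_*(s))\big]^{1/2}\quad\text{for a.e. }s\in[T-2\theta,T]. \tag{4.2}$$

At all other times $B=I$. Every other coefficient of the plant is zero. Since $0\le\Psi_\nu(P_*)\le P_*$, the bracket in (4.2) lies between $\frac14I$ and $\frac32I$. Thus $\mathcal D_\nu$ has size at most $\kappa$. By construction, the Riccati solution $P$ for $(\mathcal D_\nu,\mathcal M_\nu)$ equals $P_*$ on $[T-2\theta,T]$.

**Lemma 4.2.** Let $\mathcal M'$ be any jump model, not necessarily in $\mathfrak M$. If $\rho_{\mathcal D_\nu}(\mathcal M_\nu,\mathcal M')\le\varepsilon$ and $0<\varepsilon\le(\theta/40)^2$, then

$$\|\Psi_\nu-\Psi'\|\le K\sqrt\varepsilon .$$

*Proof.* For $t\in[T-2\theta,T)$ and $|x|=1$, take $\xi=xW(t)/\sqrt t$. In both models, (2.4) is solved on $[t,T]$ by $\varphi=\xi$, $\Phi=0$. By (2.7), the two values are $\langle(I+P_*(t))^{-1}x,x\rangle$ and $\langle(I+P'(t))^{-1}x,x\rangle$.

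The two inverses therefore differ by at most $\varepsilon\le\frac14$. It follows that $|I+P'|\le4$ and $|P'-P_*|\le8\varepsilon$ on $[T-2\theta,T]$.

Let $P_0=P_*(s_0)\in\mathcal P$ and $h=\sqrt\varepsilon$. Subtracting the Riccati equations and integrating gives

$$\Big|\frac1h\int_{s_0}^{s_0+h}\big[\Psi'(P'(s))-\Psi_\nu(P_*(s))\big]ds\Big|\le16h .$$

On this interval both $P'$ and $P_*$ are within $10h$ of $P_0$. Hence they lie between $\gamma^{-1}P_0$ and $\gamma P_0$, where $\gamma=1+40h/\theta\le2$. Lemma 2.2(c) yields

$$\gamma^{-1}\Psi'(P_0)\le\gamma\Psi_\nu(P_0)+16hI,\qquad\gamma^{-1}\Psi_\nu(P_0)\le\gamma\Psi'(P_0)+16hI.$$

Since $0\le\Psi_\nu(P_0)\le I$, the assertion follows. ∎

### 4.2 Recovery of Moments

Lemma 3.1 expressed $S(P,N)$ through powers of $x^\top Nx+y^\top Ny$. We now recover these powers from $S(P,N)$, with a loss that is only exponential in the degree. Let $p_j$ be the Legendre polynomials, normalized by $p_j(1)=1$.

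**Lemma 4.3.** For each $j\ge1$ there is a signed measure $\omega_j$ on the symmetric unitary $2\times2$ matrices, of total variation at most $K3^j$, such that

$$(\operatorname{tr}X)^j=\int\operatorname{tr}[(HX)^j]\,\omega_j(dH)\qquad(X\in\mathbb S^2). \tag{4.3}$$

*Proof.* For $z\in\mathbb R^3$ put

$$H(z)=\begin{pmatrix}z_0+iz_1&iz_2\\iz_2&z_0-iz_1\end{pmatrix}.$$

Let $z,w$ be unit vectors and $X=\overline{H(w)}$. Then $H(z)$ is symmetric and unitary, and $H(z)X$ has determinant $1$ and trace $2z\cdot w$. Thus

$$\operatorname{tr}[(H(z)X)^j]=2\mathsf T_j(z\cdot w),$$

where $\mathsf T_j$ is the Chebyshev polynomial of the first kind.

The Gegenbauer connection formula [11, §18.18(iv)] gives

$$\mathsf T_j=\sum_{0\le l\le j/2}c_l\,p_{j-2l},\qquad c_l=\frac j2\,(2j-4l+1)\,\frac{(j-l-1)!}{(3/2)_{j-l}}\,\frac{(-1/2)_l}{l!},$$

where $(a)_l$ is the rising factorial. We have $(3/2)_i\le(i+1)!$, and $|(-1/2)_l|/l!\ge1/(4j^2)$ for $l\le j/2$. Hence $|c_l|\ge1/(8(j+1)^3)$. Also write $x^j=\sum_ld_l\,p_{j-2l}(x)$. Orthogonality gives $|d_l|\le2j+1$.

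For normalized surface measure $dz$ on the unit sphere, the addition formula gives

$$\int p_i(z\cdot w)\,p_{i'}(z_0)\,dz=\frac{\delta_{ii'}}{2i+1}\,p_i(w_0).$$

Let $\omega_j$ be the image under $H$ of the measure

$$2^{j-1}\sum_l(2j-4l+1)\,\frac{d_l}{c_l}\,p_{j-2l}(z_0)\,dz .$$

Its total variation is at most $2^j$ times a polynomial in $j$. For $X=\overline{H(w)}$, the right side of (4.3) equals $(2w_0)^j=(\operatorname{tr}X)^j$.

By homogeneity this holds for all $w\in\mathbb R^3$. The matrices $\overline{H(w)}$ form a real form of the space of complex symmetric matrices, so the polynomial identity holds on that whole space. ∎

**Lemma 4.4.** There is a constant $a\in(0,1]$ such that every real signed measure $\sigma$ on $E$ with total variation at most $2$ satisfies

$$\Big|\int_Ee^\alpha\,\sigma(de)\Big|\le K^{|\alpha|+1}\|\Psi_\sigma\|^a\qquad(\alpha\in\mathbb N_0^r).$$

Here $e^\alpha=e_1^{\alpha_1}\cdots e_r^{\alpha_r}$.

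*Proof.* **Step 1.** Put $f_j(P)=\int_E\operatorname{tr}[(PN_2)^j]\,d\sigma$, so that $|f_j(P)|\le2n(\kappa|P|)^j$. For $\Gamma=\Gamma(\tau)$ with $1\le\tau\le\frac32$, the Neumann series gives

$$\Big|\sum_{j\ge0}(-\theta)^jf_j(\Gamma)\Big|=\big|\operatorname{tr}[(\theta\Gamma)^{-1}\Psi_\sigma(\theta\Gamma)]\big|\le\eta:=\frac{2n}\theta\|\Psi_\sigma\| .$$

Let $q=3\kappa\theta\le1/(2K_0)$. The terms with $j>J$ contribute at most $2nq^J$. Apply Lemma 4.1 to the sum of the remaining terms, and separate its homogeneous parts by Cauchy's inequality. For $j\le J$ this gives

$$\theta^j\sup_{|P|\le1}|f_j(P)|\le K_0^J(\eta+2nq^J).$$

The inequality also holds for $j>J$, because its left side is at most $2nq^j$.

Define $a$ by $q^a=\frac12$. If $0<\eta\le1$, choose $J$ with $q^{J+1}<\eta\le q^J$. The right side is then at most $(2n+1)2^{-J}\le(4n+2)\eta^a$. The resulting bound on the left side is trivial for $\eta>1$, and for $\eta=0$ it follows by letting $J\to\infty$. Thus

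$$\sup_{|P|\le1}|f_j(P)|\le K^{j+1}\|\Psi_\sigma\|^a\qquad(j\ge0). \tag{4.4}$$

**Step 2.** Let $|x|,|y|\le1$, and let $U$ be the $n\times2$ matrix with columns $x,y$. Apply (4.3) to $X=U^\top N_2(e)U$ and integrate over $E$. For $j\ge1$,

$$\int_E(x^\top N_2x+y^\top N_2y)^j\,d\sigma=\int f_j(UHU^\top)\,\omega_j(dH).$$

Since $|UHU^\top|\le2$, (4.4) bounds this by $K^{j+1}\|\Psi_\sigma\|^a$. For $j=0$ the same bound follows from $f_0=n\sigma(E)$.

Define $\lambda=(\lambda_1,\dots,\lambda_r)$ by (3.1), using the matrices in (4.1). Then $e\cdot\lambda(x,y)$ differs from $x^\top N_2x+y^\top N_2y$ by a quantity independent of $e$ and of modulus at most $\kappa$. The binomial theorem gives

$$\Big|\sum_{|\alpha|=j}\frac{j!}{\alpha!}\,\lambda(x,y)^\alpha\int_Ee^\alpha d\sigma\Big|\le K^{j+1}\|\Psi_\sigma\|^a. \tag{4.5}$$

**Step 3.** The Jacobian of $\lambda$ has rank $r$ at $(x_0,y_0)$. Hence the values of $\lambda$ on $\{|x|,|y|\le1\}$ cover a fixed cube in $\mathbb R^r$. By Bernstein's lemma and Cauchy's inequality, the coefficients of a polynomial of degree $j$ are at most $K^j$ times its supremum on this cube. Apply this to (4.5), using $j!/\alpha!\ge1$. ∎

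### 4.3 Lower Bounds

We choose the mark distribution at random. Put $p_\alpha(e)=\prod_ip_{\alpha_i}(e_i)$, and fix $\beta\in(0,1)$ with $(1-\beta)^{-r}\le\frac32$. For a family $\zeta=(\zeta_\alpha)_{\alpha\ne0}$ in $[-1,1]$, define

$$\nu_\zeta(de)=2^{-r}\Big(1+\sum_{\alpha\ne0}\beta^{|\alpha|}\zeta_\alpha\,p_\alpha(e)\Big)de. \tag{4.6}$$

The bracket lies in $[\frac12,\frac32]$, and $\nu_\zeta$ is a probability measure. Its density is real analytic because its Legendre coefficients decay geometrically. Let $\mathbb Q$ be the law under which the $\zeta_\alpha$ are independent and uniform on $[-1,1]$.

**Lemma 4.5.** For all sufficiently small $\eta>0$ and every function $F:\mathcal P\to\mathbb S^n$,

$$\mathbb Q\big(\|\Psi_{\nu_\zeta}-F\|\le\eta\big)\le\exp\big(-c\log^{r+1}(1/\eta)\big).$$

*Proof.* The event is closed in the product topology. Let $\zeta,\zeta'$ belong to it, and put $\sigma=\nu_\zeta-\nu_{\zeta'}$. Then $\|\Psi_\sigma\|\le2\eta$ and

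$$\int_Ep_\alpha\,d\sigma=\beta^{|\alpha|}(\zeta_\alpha-\zeta'_\alpha)\prod_i(2\alpha_i+1)^{-1}.$$

By the three-term recurrence, the absolute values of the monomial coefficients of $p_\alpha$ sum to at most $3^{|\alpha|}$. Lemma 4.4 therefore gives $|\zeta_\alpha-\zeta'_\alpha|\le K^{|\alpha|+1}\eta^a$.

For small $\eta$, this is at most $\eta^{a/2}$ whenever $0<|\alpha|\le c\log(1/\eta)$. So the event confines at least $c\log^r(1/\eta)$ independent coordinates to fixed intervals of length $\eta^{a/2}$. Multiplying their probabilities proves the lemma. ∎

We come to the main result.

**Theorem 4.6.** There is $c>0$ such that, for $\mathbb Q$-almost every $\zeta$, the problem (4.1)–(4.2) with $\nu=\nu_\zeta$ has the following property. For all $0<\varepsilon\le\varepsilon_0(\zeta)$, every jump model $\mathcal M'$ with $m$ marks that satisfies Assumption 2.2 and

$$\rho_{\mathcal D_\nu}(\mathcal M_\nu,\mathcal M')\le\varepsilon$$

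has

$$m\ge c\log^r(1/\varepsilon).$$

No uniform bound on the intensities or coefficients of $\mathcal M'$ is required, and its weights need not lie in $N_*+\mathcal L$. The same conclusion holds with $m$ Brownian motions in place of the $m$ marks. Consequently, for small $\varepsilon$,

$$c\log^r(1/\varepsilon)\le m(\varepsilon)\le K\log^r(1/\varepsilon).$$

For unrestricted weights, $r=2n-1$.

*Proof.* Let $\Sigma_m$ be the set of functions $\Psi'$ on $\mathcal P$ that come from models with $m$ marks and satisfy $\|\Psi'\|\le2$. We first bound its covering numbers.

Write $\nu_i,D_i,N^{(i)}$ for the intensity and the values of $D,N_2$ at the $i$th mark. Put

$$X_i=(I+N^{(i)})^{-1/2},\qquad F_i=\sqrt{\nu_i}\,D_iX_i .$$

Then

$$\Psi'(P)=\sum_{i=1}^mF_i\big(I+X_i(P^{-1}-I)X_i\big)^{-1}F_i^\top .$$

For $P\in\mathcal P$ and $0\le X_i\le I$, the matrix being inverted lies between $I$ and $(2/\theta)I$. Each summand is thus at least $\frac\theta2F_iF_i^\top$, and $\|\Psi'\|\le2$ forces $|F_i|^2\le4/\theta$.

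Hence $(X_i,F_i)$ lies in a fixed compact set of dimension at most $2n^2$. On that set each summand is $K$-Lipschitz in $(X_i,F_i)$, uniformly in $P\in\mathcal P$. It follows that $\Sigma_m$ is covered by at most $(Km/\eta)^{2n^2m}$ closed balls of radius $\eta$.

By Lemma 4.5, for small $\eta$,

$$\mathbb Q\big(\operatorname{dist}(\Psi_{\nu_\zeta},\Sigma_m)\le\eta\big)\le\Big(\frac{Km}\eta\Big)^{2n^2m}\exp\Big(-c\log^{r+1}\frac1{2\eta}\Big).$$

Take $\eta=2^{-j}$ and $m=m_j=\lfloor c_1j^r\rfloor$. If $c_1$ is small enough, the right side is at most $\exp(-cj^{r+1})$ for large $j$. The Borel–Cantelli lemma shows that, for almost every $\zeta$,

$$\operatorname{dist}(\Psi_{\nu_\zeta},\Sigma_{m_j})>2^{-j}\quad\text{for all large }j. \tag{4.7}$$

Fix such a $\zeta$, and let $\mathcal M'$ be as in the statement. Lemma 4.2 gives $\|\Psi_\nu-\Psi'\|\le K\sqrt\varepsilon$, so $\|\Psi'\|\le2$ for small $\varepsilon$. Let $j$ be the largest integer with $2^{-j}\ge K\sqrt\varepsilon$. For small $\varepsilon$ we have $j\ge\frac12\log(1/\varepsilon)$, and (4.7) forces $m>m_j$.

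This proves the lower bound. Remark 2.1 transfers it to Brownian motions, and Theorem 3.3 supplies the upper bound. ∎

The same estimates apply to descriptions of the jump model that are not themselves noise models.

**Corollary 4.7.** Let $b(\varepsilon)$ be the least $b$ for which the models in $\mathfrak M$ can be labelled by strings of $b$ bits so that models with the same label satisfy $\rho\le\varepsilon$. For small $\varepsilon$,

$$c\log^{r+1}(1/\varepsilon)\le b(\varepsilon)\le K\log^{r+1}(1/\varepsilon).$$

*Proof.* If $\mathcal M_{\nu_\zeta}$ and $\mathcal M_{\nu_{\zeta'}}$ have the same label, Lemma 4.2 gives $\|\Psi_{\nu_\zeta}-\Psi_{\nu_{\zeta'}}\|\le K\sqrt\varepsilon$. Hence at most $2^b$ events of the kind in Lemma 4.5 cover all $\zeta$. This gives the lower bound.

For the upper bound, apply Lemma 3.2 to obtain $m\le K\log^r(1/\eta)$ atoms. Record their masses, and the coefficients at those atoms, to accuracy $\eta/m$. This takes at most $Km\log(m/\eta)$ bits.

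By Lemma 2.2(b), two models with the same record have functions $\Psi,\hat\Psi$ that differ by at most $K\eta$ on $\{0\le P\le\Lambda I\}$. Remark 2.1 and the stability estimates in the proof of Theorem 3.3 then give $\rho\le K\eta$. Take $\eta=c\varepsilon$. ∎

**Remark 4.1.** The example has no mean-field terms and has $D=I$, so the obstruction comes from the dependence of $N_2$ on the mark. If $N_2$ and $\bar N_2$ are constant, then (2.3) involves only second moments of $D$ and $\hat D$. In that case the Richter–Tchakaloff theorem gives an exact reduction to a number of marks depending only on $n$.

**Remark 4.2.** The density in Theorem 4.6 is obtained by a probabilistic argument, and the coefficient $B$ in (4.2) is only bounded and measurable. The comparison models have time-independent jump coefficients, which prevents one mark from imitating many by rapid switching. Corollary 4.7 places no restriction on the form of the description.
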